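# Sharp efficiency thresholds for kernel-smoothed kernel distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janssen, Swanepoel and Veraverbeke gave a condition under which a small amount of extra smoothing lowers the minimized asymptotic mean integrated squared error (AMISE) of a kernel distribution function estimator. We treat arbitrary amounts of smoothing, for kernels that are probability densities with mean zero and finite variance. If the efficiency of the initial kernel is at most $\pi\sqrt{3/32}\approx0.962$ times that of the smoothing kernel, the minimized AMISE is lowered for every ratio of the two bandwidths. This constant is best possible. For each fixed amount of smoothing we characterize the exact threshold for the ratio of the efficiencies by a pair of convolution equations. We also remove the regularity assumptions from the earlier result and show that its "only if" part fails in the case of equality.

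*Key words:* Asymptotic mean integrated squared error, Gini mean difference, Kernel distribution function estimator, Kernel efficiency.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function (df) $F$. A kernel $k$ with df $K$ and a bandwidth $h$ define the estimator

$$\widehat F_h(x;K)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

Janssen et al. (2020a) proposed to convolve $\widehat F_h(\cdot;K_0)$ with a second kernel $k_1$ at bandwidth $ch$, $c>0$. The outcome is $\widehat F_h(\cdot;G_c)$, where $G_c$ is the df with density

$$g_c=k_0*k_{1,c},\qquad k_{1,c}(y)=c^{-1}k_1(y/c).$$

Whether this step helps is decided by the functionals

$$\mu_2(k)=\int y^2k(y)\,dy,\qquad R(k)=\int k^2,\qquad I(K)=\frac12\int K(1-K),\qquad KE(K)=\frac{\sqrt{12}\,I(K)}{\mu_2(k)^{1/2}}.\tag{2}$$

The last one is the kernel efficiency. It is at most 1, with equality for the uniform kernel (Swanepoel, 1988; Jones, 1990).

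Theorem 1 of Janssen et al. (2020a) concerns symmetric kernels, with $k_0$ square integrable and having a bounded, almost everywhere continuous and ultimately monotone derivative. It asserts that the minimized AMISE is lowered for all sufficiently small $c$ if and only if

$$I(K_0)<\mu_2(k_0)R(k_0).\tag{3}$$

No range of $c$ is given, and the gain vanishes as $c\to0$. Improvement for all $c$ is obtained there for one pair, the Laplace and the uniform kernel, by explicit integration.

The objective of this paper is a general comparison for all $c$. Throughout, kernels are probability densities with mean zero and finite variance, and

$$\kappa=\pi\sqrt{3/32}=0.9619\ldots.$$

We prove that smoothing helps for every $c>0$ whenever $KE(K_0)\le\kappa\,KE(K_1)$. For a class of smoothing kernels that contains the uniform, triangular, Epanechnikov and normal kernels, $KE(K_0)\le\kappa$ suffices. In both statements $\kappa$ is best possible, even among kernels satisfying (3) (Theorem 1). Theorem 2 gives the exact threshold when the amount of smoothing is fixed. Theorems 3 and 4 extend the small-$c$ result and correct it in the case of equality in (3).

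The main step is to find the least possible Gini mean difference of a sum of two independent variables whose Gini mean differences are given. A consequence is the sharp inequality

$$\{E|Y_0+Y_1-Y_0'-Y_1'|\}^2>\{E|Y_0-Y_0'|\}^2+\frac{3\pi^2}{32}\{E|Y_1-Y_1'|\}^2\tag{4}$$

for independent, integrable, nondegenerate $Y_0,Y_1$, where primes denote independent copies.

Density estimators are treated by Janssen et al. (2020b). In terms of the Gini mean difference, the bound $KE\le1$ is the inequality of Glasser (1962). Mohammed (2026) gives conditions, stable under convolution, for the Gini mean difference to exceed the standard deviation. They concern the fixed level $KE\ge\sqrt3/2$ and do not compare $KE(G_c)$ with $KE(K_0)$.

Several of our tools have precedents. Integrating an isoperimetric-type bound along a path of convolutions is the idea of Stam's (1959) proof of the entropy power inequality. The diagonal case of equations (11) below arises in a different extremal problem, studied by Garsia et al. (1969). We use the zero-bias transformation of Goldstein and Reinert (1997). Theorem 4 is akin to the moment comparisons of Latała and Oleszkiewicz (1995) for uniform variables and of Eskenazis et al. (2018) for normal scale mixtures.

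## 2. Preliminaries

The standing conditions are the following.

**(F)** $F$ has a continuously differentiable density $f$, with $R(f)<\infty$ and $0<D(f):=\int(f')^2\,dF<\infty$.

**(K)** $k_0$ and $k_1$ are probability densities with mean zero and finite variance.

As in Janssen et al. (2020a), the criterion is

$$AMISE(\widehat F_h(\cdot;K))=\frac1{6n}-\frac{2h}{n}I(K)R(f)+\frac{h^4}{4}\mu_2^2(k)D(f),\tag{5}$$

so that

$$\inf_{h>0}AMISE(\widehat F_h(\cdot;K))=\frac1{6n}-\frac14\Big\{\frac{3R(f)^4}{D(f)}\Big\}^{1/3}KE(K)^{4/3}n^{-4/3}.\tag{6}$$

For an integrable variable $Y$ with df $K$, and density $k$ if there is one, we write $I(Y)=I(K)=I(k)$. It is classical that

$$I(Y)=\frac14E|Y-Y'|=\int_0^1K^{-1}(u)\big(u-\tfrac12\big)\,du.\tag{7}$$

Let $U$ be uniform on $(-\frac12,\frac12)$, with any dependence on $Y$, and let $(Y',U')$ be an independent copy of $(Y,U)$. Since $E\{\operatorname{sgn}(U-U')\mid U\}=2U$,

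$$E(YU)=\frac14E\{(Y-Y')\operatorname{sgn}(U-U')\}\le I(Y).\tag{8}$$

Equality holds if $K$ is continuous and $U=K(Y)-\frac12$. The triangle inequality gives

$$|I(Y)-I(Z)|\le I(Y-Z)\le\tfrac12E|Y-Z|.\tag{9}$$

An even density is called unimodal if it is nonincreasing on $(0,\infty)$. Such a density is a mixture of uniform densities on intervals $(-t,t)$, and the class of such densities is closed under convolution.

For an even kernel $k$, define its zero-bias density $k^*$ and the function $\Delta_k$ by

$$k^*(y)=\frac1{\mu_2(k)}\int_{|y|}^\infty zk(z)\,dz,\qquad \Delta_k(t)=\int_{-t}^t(k^*-k).$$

Some results use the following additional conditions.

**(S)** $k_1$ is even and log-concave, and $\Delta_{k_1}(t)\ge0$ for all $t>0$.

**(M)** $k_0$ is even and positive, and $\log k_0(\sqrt x)$ is convex in $x>0$.

Wherever $k(y)>0$,

$$\frac{k^*(y)}{k(y)}=\frac1{2\mu_2(k)}\int_0^\infty\frac{k(\sqrt{y^2+s})}{k(y)}\,ds.\tag{10}$$

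If $k_1$ is even and $\log k_1(\sqrt x)$ is concave and nonincreasing, this ratio is nonincreasing in $|y|$, and (S) follows. This covers the normal kernel and all kernels proportional to $(1-y^2)_+^m$, $m\ge0$. The triangular kernel also satisfies (S), because $k^*(y)-k(y)=y(1-y)(1-2y)$ on $[0,1]$.

Under (M), the ratio (10) is nondecreasing in $|y|$, so $\Delta_{k_0}\le0$. By Hölder's inequality, every normal scale mixture satisfies (M). Examples are the normal, Laplace, logistic and Student kernels.

The proofs of the next four lemmas are in the Appendix.

**Lemma 1.** *(i) Under (K),*

$$\lim_{c\to0}\frac{I(G_c)-I(K_0)}{c^2}=\frac12\mu_2(k_1)R(k_0)\in(0,\infty].$$

*(ii) Every kernel satisfies $R(k)I(K)\ge\pi^2/128=\kappa^2/12$. Equality holds if and only if $k$ is almost everywhere proportional to $\sqrt{K(1-K)}$. In particular it holds for the cosine kernel $\frac12\cos y$, $|y|<\pi/2$.*

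For $r>0$, put

$$\psi(r)=\inf\{I(Y_0+Y_1):Y_0,Y_1\text{ independent and integrable},\ I(Y_0)=1,\ I(Y_1)=r\}.$$

**Lemma 2.** *For every $r>0$ there are even log-concave densities $p$ and $q$, supported on bounded intervals $(-L,L)$ and $(-M,M)$, and constants $\alpha,\beta>0$, such that $I(p)=1$, $I(q)=r$ and*

$$p*q*q=\alpha p\ \text{ on }(-L,L),\qquad q*p*p=\beta q\ \text{ on }(-M,M).\tag{11}$$

*Any such solution attains the infimum:*

$$\psi(r)=I(p*q)=\alpha+\beta r.$$

*The function $\theta(r)=\{\psi(r)^2-1\}^{1/2}/r$ satisfies*

$$\max\Big\{\kappa^2,\ 1-\frac{1-\kappa^2}{r^2}\Big\}<\theta(r)^2\le1,\qquad\lim_{r\to0}\theta(r)=\kappa.\tag{12}$$

By scaling, (12) contains inequality (4) and shows that its constant is optimal.

**Lemma 3.** *Assume (K) and (S), and let $k_0$ be even and unimodal. For $c>0$ put*

$$A(c)=\int(k_{1,c}*g_c)(y)\,k_0^*(y)\,dy,\qquad B(c)=\int(k_0*g_c)(cy)\,k_1^*(y)\,dy.$$

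*Then $B(c)\ge R(g_c)$, and*

$$I(G_c)=\mu_2(k_0)A(c)+c^2\mu_2(k_1)B(c),\qquad\frac{d}{dc}I(G_c)=c\,\mu_2(k_1)B(c).\tag{13}$$

*Condition (M) implies that $k_0$ is unimodal. Under (M), $A(c)<B(c)$ unless both kernels are normal.*

**Lemma 4.** *Under (K) and (S), for every $c>0$,*

$$I(G_c)^2>I(K_0)^2+\frac{\kappa^2}{12}\,c^2\mu_2(k_1).\tag{14}$$

Lemma 4 places no restriction on the shape of $k_0$.

## 3. Minimized AMISE comparison

Write

$$\Theta(c)=\inf_{h>0}AMISE(\widehat F_h(\cdot;G_c)),\qquad c\ge0,$$

with $G_0=K_0$. We measure the amount of smoothing by

$$r=c\,I(K_1)/I(K_0),$$

the ratio of the Gini mean differences of $k_{1,c}$ and $k_0$. From (6) and $\mu_2(g_c)=\mu_2(k_0)+c^2\mu_2(k_1)$, the inequality

$$\Theta(c)<\Theta(0)\tag{15}$$

is equivalent to each of

$$I(G_c)^2>I(K_0)^2+\frac{KE(K_0)^2}{12}\,c^2\mu_2(k_1),\tag{16}$$

$$\frac{I(G_c)^2}{I(K_0)^2}>1+r^2\,\frac{KE(K_0)^2}{KE(K_1)^2}.\tag{17}$$

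The three reversed strict inequalities are also equivalent.

The optimality proofs use the following approximation. Let $k$ be an even unimodal kernel with compact support, and let $v>\mu_2(k)$. Fix an even, unimodal, compactly supported $C^\infty$ kernel $\omega$ of variance one, and write $\omega_s(y)=s^{-1}\omega(y/s)$. For $0<\varepsilon<\frac12$, set

$$k^{\varepsilon,v}=(1-2\varepsilon)\,k*\omega_\varepsilon+\varepsilon\,\omega_{\varepsilon^3}+\varepsilon\,\omega_{\sqrt{(v-\mu_2(k))/\varepsilon}}.\tag{18}$$

This kernel is even, unimodal, $C^\infty$ and compactly supported. As $\varepsilon\to0$, its variance tends to $v$, and $R(k^{\varepsilon,v})\ge R(\omega)/\varepsilon\to\infty$.

Variables $Y\sim k$ and $Y^\varepsilon\sim k^{\varepsilon,v}$ can be coupled so that $E|Y^\varepsilon-Y|=O(\sqrt\varepsilon)$. By (9), replacing $k$ by $k^{\varepsilon,v}$ therefore changes $I(k)$, and $I$ of any convolution with $k$, by $O(\sqrt\varepsilon)$. In particular $k^{\varepsilon,v}$ satisfies (3) for small $\varepsilon$.

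**Theorem 1.** *Assume (F) and (K).*

*(i) If $KE(K_0)\le\kappa\,KE(K_1)$, then $\Theta(c)<\Theta(0)$ for all $c>0$.*

*(ii) If (S) holds and $KE(K_0)\le\kappa$, then $\Theta(c)<\Theta(0)$ for all $c>0$.*

*(iii) For every kernel $k_1$ and every $\eta>\kappa$, there are a kernel $k_0$ with $KE(K_0)<\eta$ and a $c>0$ such that $\Theta(c)>\Theta(0)$. The kernel $k_0$ can be chosen even, unimodal, $C^\infty$, compactly supported and satisfying (3).*

Thus $\kappa$ cannot be increased in (ii) for any smoothing kernel. Taking $k_1$ uniform shows that it cannot be increased in (i).

*Proof.* By Lemma 2, the left side of (17) is at least $\psi(r)^2>1+\kappa^2r^2$. This proves (i). Part (ii) follows from (14) and (16).

For (iii), let $k$ be the cosine kernel, with df $K$. It has $I(K)=\pi/16$ and $\mu_2(k)=\pi^2/4-2$. Hence $KE(K)^2=\kappa^2/(\pi^2/2-4)>\kappa^2$. Choose $\eta'$ with $\kappa<\eta'<\min\{\eta,KE(K)\}$. By Lemma 1,

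$$I(k*k_{1,c})^2=I(K)^2+\frac{\kappa^2}{12}c^2\mu_2(k_1)+o(c^2),\qquad c\to0.$$

We can therefore fix $c>0$ such that

$$I(k*k_{1,c})^2<I(K)^2+\frac{\eta'^2}{12}c^2\mu_2(k_1).$$

Take $k_0=k^{\varepsilon,v}$ with $v=12I(K)^2/\eta'^2>\mu_2(k)$. As $\varepsilon\to0$, we have $KE(K_0)\to\eta'$, $I(K_0)\to I(K)$ and $I(G_c)\to I(k*k_{1,c})$. For small $\varepsilon$, then, $KE(K_0)<\eta$ and (16) is strictly reversed. ∎

The next theorem identifies $\theta(r)$ as the exact threshold for the amount of smoothing $r$.

**Theorem 2.** *Assume (F), and fix $r>0$ and $\eta>0$. The inequality $\Theta(c)<\Theta(0)$ holds for all $k_0,k_1$ satisfying (K) and all $c>0$ such that*

$$\frac{c\,I(K_1)}{I(K_0)}=r\qquad\text{and}\qquad\frac{KE(K_0)}{KE(K_1)}<\eta$$

*if and only if $\eta\le\theta(r)$. If $\eta>\theta(r)$, there is such a triple with $\Theta(c)>\Theta(0)$ in which both kernels are even, unimodal, $C^\infty$ and compactly supported, and $k_0$ satisfies (3).*

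*Proof.* The left side of (17) is at least $\psi(r)^2=1+r^2\theta(r)^2$. So $\eta\le\theta(r)$ is sufficient.

Suppose that $\theta(r)<\eta'<\eta$, and let $p,q$ be as in Lemma 2. Choose $v_0>\mu_2(p)$ so large that $v_1=r^2\eta'^2v_0>\mu_2(q)$. Put

$$k_0=p^{\varepsilon,v_0},\qquad k_1=q^{\varepsilon,v_1},\qquad c=r\,I(K_0)/I(K_1).$$

As $\varepsilon\to0$, we have $c\to1$ and $KE(K_0)/KE(K_1)\to\eta'$. By (9), the left side of (17) tends to $I(p*q)^2=1+r^2\theta(r)^2$. The right side tends to the larger number $1+r^2\eta'^2$. ∎

We now return to small $c$. Neither smoothness, symmetry nor square integrability is needed.

**Theorem 3.** *Assume (F) and (K). If $I(K_0)<\mu_2(k_0)R(k_0)\le\infty$, then $\Theta(c)<\Theta(0)$ for all sufficiently small $c>0$. If $I(K_0)>\mu_2(k_0)R(k_0)$, then $\Theta(c)>\Theta(0)$ for all sufficiently small $c>0$.*

*Proof.* By Lemma 1(i),

$$\frac{I(G_c)^2-I(K_0)^2}{c^2\mu_2(k_1)}\to R(k_0)I(K_0).$$

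In (16), this quotient is compared with $KE(K_0)^2/12=I(K_0)^2/\mu_2(k_0)$. ∎

**Theorem 4.** *Assume (F), (K), (M) and (S), and suppose that $k_0$ and $k_1$ are not both normal. Then $\Theta$ is strictly decreasing on $[0,\infty)$.*

*Proof.* From (13), for $c>0$,

$$\frac{d}{dc}\log KE(G_c)=\frac{c\mu_2(k_1)B(c)}{I(G_c)}-\frac{c\mu_2(k_1)}{\mu_2(g_c)}=\frac{c\,\mu_2(k_0)\mu_2(k_1)}{I(G_c)\,\mu_2(g_c)}\{B(c)-A(c)\}.$$

This is positive by Lemma 3. Since $KE(G_c)$ is continuous at $c=0$, the claim follows from (6). ∎

**Remark 1.** The normal kernel gives equality in (3), both sides being $1/(2\sqrt\pi)$ in the standard case. By Theorem 4, it is nevertheless improved for every $c>0$ by a uniform or Epanechnikov smoothing kernel. So the "only if" part of Theorem 1 of Janssen et al. (2020a) fails in the case of equality. The uniform kernel also gives equality in (3), and it cannot be improved. Equality alone therefore decides nothing.

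## 4. Kernel efficiency

The lemmas also bound the size of the gain. Let $w=c^2\mu_2(k_1)/\mu_2(g_c)$ be the share of the variance of $g_c$ that is due to the second smoothing.

**Corollary 1.** *Under (K), for every $c>0$,*

$$KE(G_c)^2\ge(1-w)KE(K_0)^2+w\,\theta(r)^2KE(K_1)^2>(1-w)KE(K_0)^2+w\,\kappa^2KE(K_1)^2.$$

*If (S) also holds, then*

$$KE(G_c)^2>(1-w)KE(K_0)^2+w\kappa^2.$$

*Proof.* Multiply $I(G_c)^2\ge I(K_0)^2+\theta(r)^2c^2I(K_1)^2$ and (14) by $12/\mu_2(g_c)$, and use (12). ∎

**Remark 2.** Suppose only that $\eta=KE(K_0)/KE(K_1)<1$. By (12) and (17), smoothing still helps on the explicit range $r^2\ge(1-\kappa^2)/(1-\eta^2)$.

**Example 1** (Laplace and exponential initial kernels). The Laplace kernel has $KE(K_0)=3\sqrt6/8$, which equals $3\kappa/\pi$. By Theorem 1(i), it is improved for every $c$ by any kernel whose efficiency is at least $3/\pi\approx0.955$, whatever the shape of that kernel. Theorem 4 shows that the monotonicity found by Janssen et al. (2020a) for the Laplace–uniform pair holds for every smoothing kernel satisfying (S).

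The centred exponential kernel is asymmetric and discontinuous, and it has $KE(K_0)=\sqrt3/2$. It is improved for every $c$ by any kernel whose efficiency is at least $2\sqrt2/\pi$, which is below $0.901$.

**Remark 3.** The thresholds in Theorems 1 and 2 are exact as conditions on the efficiencies. A particular pair above the threshold may still gain, as the normal kernel does in Remark 1. We have no closed form for $\theta(r)$ beyond (11) and (12). All comparisons concern the criterion (5), and no claim is made about the exact finite-sample mean integrated squared error.

## Appendix

**Proof of Lemma 1.** (i) Let $\varphi_j$ be the characteristic function of $k_j$. From (7) and $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos tx)t^{-2}dt$,

$$\frac{I(G_c)-I(K_0)}{c^2}=\frac1{4\pi}\int_{\mathbb R}|\varphi_0(t)|^2\,\frac{1-|\varphi_1(ct)|^2}{c^2t^2}\,dt.$$

The fraction in the integrand lies in $[0,\mu_2(k_1)]$ and tends to $\mu_2(k_1)$. By Plancherel's theorem, $\int|\varphi_0|^2=2\pi R(k_0)$, both sides being possibly infinite. Apply dominated convergence if $R(k_0)<\infty$, and Fatou's lemma otherwise.

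(ii) By the Cauchy–Schwarz inequality,

$$\frac\pi8=\int_0^1\sqrt{u(1-u)}\,du=\int k\sqrt{K(1-K)}\le\{2R(k)I(K)\}^{1/2},$$

with the stated case of equality. For the cosine kernel, $k=\sqrt{K(1-K)}$. ∎

The proof of Lemma 2 uses a class of densities that is stable under convolution followed by truncation. Let $\mathcal C_L$ consist of the even densities $p$ such that

- $p$ vanishes outside $(-L,L)$, and is positive and log-concave on $(-L,L)$;
- $p(x)/(L+x)$ is nonincreasing on $(-L,L)$.

**Lemma A.1.** *If $q\in\mathcal C_M$, then $R(q)I(q)\le1/12$, with strict inequality unless $q$ is uniform.*

*Proof.* Let $Q$ be the df of $q$, and put $\ell(s)=q(Q^{-1}(s/2))$ for $0<s\le1$. By symmetry and a change of variable,

$$R(q)=\int_0^1\ell(s)\,ds,\qquad I(q)=\frac18\int_0^1\frac{s(2-s)}{\ell(s)}\,ds.\tag{A.1}$$

The function $\ell$ is bounded and locally Lipschitz. At almost every $x=Q^{-1}(s/2)$ we have $\ell'(s)=d/2$, where $d=q'(x)/q(x)$. So $\ell'$ is nonnegative and nonincreasing.

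The definition of $\mathcal C_M$ gives $d\le1/(M+x)$, and log-concavity gives $q(x-u)\le q(x)e^{-du}$. Integrating over $0<u<M+x$, we obtain

$$\frac{s\ell'(s)}{\ell(s)}=\frac{d\cdot Q(x)}{q(x)}\le1-e^{-d(M+x)}\le1-e^{-1}<\frac23.$$

Thus both $\ell(s)$ and $s^{2/3}/\ell(s)$ are nondecreasing. Apply Chebyshev's inequality for similarly ordered functions to this pair, under the probability density $\chi(s)=\frac{14}{15}s^{1/3}(2-s)$ on $(0,1)$. It gives

$$\int_0^1\ell\chi\ \cdot\int_0^1\frac{s(2-s)}{\ell(s)}\,ds\le\int_0^1s(2-s)\,ds=\frac23.\tag{A.2}$$

It remains to compare $\int\ell\chi$ with $\int\ell$. Put

$$\Gamma(s)=\int_0^s(1-\chi)=s\Big(1-\frac75s^{1/3}+\frac25s^{4/3}\Big).$$

The bracket is convex, equals 1 at $s=0$ and equals 0 at $s=1$. So $\Gamma$ changes sign at most once, from positive to negative. Also $\int_0^1\Gamma=1/50$. Hence $\int_0^z\Gamma>0$ for every $z\in(0,1]$.

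Since $\ell'$ is nonnegative and nonincreasing, it is a nonnegative mixture of indicators of intervals $(0,z)$. Integration by parts now yields

$$\int_0^1\ell\chi-\int_0^1\ell=\int_0^1\ell'\,\Gamma\ge0,$$

with strict inequality unless $\ell$ is constant. Combine this with (A.1) and (A.2). ∎

**Lemma A.2.** *(i) For all $a,b>0$ there are $L,M,\alpha,\beta>0$, $p\in\mathcal C_L$ and $q\in\mathcal C_M$ that satisfy (11), with $I(p)=a$ and $I(q)=b$. The density $q$ is not uniform.*

*(ii) For every $a>0$ and every even log-concave density $q$, there are $L,\alpha>0$ and $p\in\mathcal C_L$ that satisfy the first equation in (11), with $I(p)=a$. The density $p$ is bounded away from zero on $(-L,L)$.*

*Proof. Step 1: invariance.* Let $p\in\mathcal C_L$, and let $g$ be an even log-concave density. Then $p*g$ is even, continuous and positive on $[-L,L]$. It is log-concave, since convolution preserves log-concavity (Prékopa, 1973). We claim that $(p*g)(x)/(L+x)$ is nonincreasing for $x>-L$.

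As $g$ is a mixture of uniform densities on intervals $(-t,t)$, it suffices to treat one such density. Write $p(y-L)=y\phi(y)$ for $y>0$, where $\phi$ is nonnegative and nonincreasing on $(0,\infty)$. For $x>0$,

$$\frac1x\int_{x-t}^{x+t}p(y-L)\,dy=m_t(x)\int_0^1\phi\Big(\sqrt{(1-u)(x-t)_+^2+u(x+t)^2}\Big)\,du.$$

Here $m_t(x)=(x+t)^2/(2x)$ for $x\le t$, and $m_t(x)=2t$ for $x\ge t$. Both factors on the right are nonnegative and nonincreasing in $x$, which proves the claim. Consequently the normalized restriction of $p*g$ to $(-L,L)$ belongs to $\mathcal C_L$.

*Step 2: a fixed point.* Let $\mathcal V$ be the set of even concave functions $v$ on $(-1,1)$ such that $v(0)=0$ and $v(x)-\log(1+x)$ is nonincreasing. This set is convex, closed under pointwise limits, and contains $0$. Its members satisfy $\log(1-|x|)\le v(x)\le0$, so by concavity they are locally equi-Lipschitz. Hence $\mathcal V$ is compact under locally uniform convergence, and on $\mathcal V$ this is the same as pointwise convergence.

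Given $(v_1,v_2)\in\mathcal V^2$, let $p\in\mathcal C_L$ be proportional to $e^{v_1(x/L)}$, where $L$ is the unique scale with $I(p)=a$. Define $q\in\mathcal C_M$ from $v_2$ in the same way, with $I(q)=b$. Put

$$\tilde v_1(x)=\log\frac{(p*q*q)(Lx)}{(p*q*q)(0)},\qquad\tilde v_2(x)=\log\frac{(q*p*p)(Mx)}{(q*p*p)(0)}.$$

By Step 1, $(\tilde v_1,\tilde v_2)\in\mathcal V^2$.

This map is continuous. Indeed, if $(v_1,v_2)$ converges in $\mathcal V^2$, bounded convergence shows that $L$ and $M$ converge to positive limits, and that $p$ and $q$ converge in $L^1$ and $L^2$. The triple convolutions then converge uniformly, and their limits are continuous and positive on the relevant intervals.

A continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point (Tychonoff, 1935). A fixed point of our map solves (11). For (ii), use the same argument with $q$ held fixed. In that case $p=\alpha^{-1}p*q*q\ge\alpha^{-1}(p*q*q)(L)>0$ on $(-L,L)$.

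*Step 3: $q$ is not uniform in (i).* Put $g=p*p$. If $q$ were uniform, then

$$(q*g)'(x)=\frac{g(x+M)-g(x-M)}{2M}\ \longrightarrow\ \frac{g(2M)-g(0)}{2M}\qquad\text{as }x\uparrow M.$$

The limit is negative by the Cauchy–Schwarz inequality, since $p$ is even and differs from its translate by $2M$. But (11) would make $q*g$ constant on $(-M,M)$, a contradiction. ∎

**Proof of Lemma 2.** Existence follows from Lemma A.2(i).

*Step 1: a solution of (11) is a global minimizer.* Let $\xi\sim p$ and $\zeta\sim q$ be independent, with dfs $P$ and $Q$. Let $H$ be the df of $\xi+\zeta$, and put $U=H(\xi+\zeta)-\frac12$, which is uniform on $(-\frac12,\frac12)$. The function $x\mapsto EH(x+\zeta)$ is the df of the even density $p*q*q$, and likewise with the roles exchanged. Integrating (11) from 0 therefore gives

$$E(U\mid\xi)=\alpha\{P(\xi)-\tfrac12\},\qquad E(U\mid\zeta)=\beta\{Q(\zeta)-\tfrac12\}.\tag{A.3}$$

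Any independent integrable $Y_0,Y_1$ with dfs $K_0,K_1$ can be realized as $Y_0=K_0^{-1}(P(\xi))$ and $Y_1=K_1^{-1}(Q(\zeta))$. By (8), (A.3) and (7),

$$I(Y_0+Y_1)\ge E\{(Y_0+Y_1)U\}=\alpha I(Y_0)+\beta I(Y_1),$$

with equality for $(Y_0,Y_1)=(\xi,\zeta)$. Hence

$$\psi(r)=I(p*q)=\alpha+\beta r,\qquad\psi(s)\ge\alpha+\beta s\quad\text{for all }s>0.\tag{A.4}$$

*Step 2: the lower bounds.* By (A.4), $\psi$ has a supporting line at every point. It is therefore convex and locally absolutely continuous, and $\psi'(r)=\beta$ wherever it is differentiable. By (9), $\psi(0+)=1$.

For each $r$, use the solution supplied by Lemma A.2(i). Multiplying the second equation in (11) by $q$ and integrating gives $\beta R(q)=R(p*q)$. Since $I(q)=r$, for almost every $r$ we have

$$\frac{d}{dr}\psi(r)^2=2\beta\,I(p*q)=2r\,\frac{R(p*q)\,I(p*q)}{R(q)\,I(q)}>2r\,\frac{\pi^2/128}{1/12}=2\kappa^2r.$$

Here Lemma 1(ii) bounds the numerator. Lemma A.1 bounds the denominator, strictly because $q$ is not uniform. Integration gives $\psi(r)^2>1+\kappa^2r^2$.

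Exchanging the summands shows that $\psi(r)=r\psi(1/r)$. Hence also $\psi(r)^2>r^2+\kappa^2$. These are the two lower bounds in (12).

*Step 3: the upper bounds.* Two normal variables give $\psi(r)^2\le1+r^2$, so $\theta(r)\le1$.

Next take $k_0$ cosine and $k_1$ uniform, both rescaled to have $I=1$. Then $R(k_0)=\kappa^2/12$ and $\mu_2(k_1)=12$. Lemma 1(i) gives

$$\psi(r)^2\le I(G_r)^2=1+\kappa^2r^2+o(r^2),\qquad r\to0.$$

Thus $\theta(r)\to\kappa$. ∎

**Proof of Lemma 3.** Let $Y_0\sim k_0$ and $Y_1\sim k_1$ be independent, and put $U=G_c(Y_0+cY_1)-\frac12$. Define

$$a(y)=(k_{1,c}*g_c)(y),\qquad b(y)=(k_0*g_c)(cy).$$

As $k_1$ is bounded, both functions are bounded and continuous. They are even and decrease to zero on $(0,\infty)$. As in (A.3),

$$E(U\mid Y_0)=\int_0^{Y_0}a,\qquad E(U\mid Y_1)=c\int_0^{Y_1}b.$$

Fubini's theorem gives $E(Y_0U)=\mu_2(k_0)A(c)$ and $E(Y_1U)=c\mu_2(k_1)B(c)$. The first identity in (13) follows from $I(G_c)=E\{(Y_0+cY_1)U\}$.

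Differentiating $\frac14E|Y_0-Y_0'+c(Y_1-Y_1')|$ under the expectation gives

$$\frac d{dc}I(G_c)=\frac14E\big[(Y_1-Y_1')\operatorname{sgn}\{Y_0+cY_1-Y_0'-cY_1'\}\big]=E(Y_1U).$$

This is the second identity in (13).

By evenness, $\int ak_0=\int bk_1=R(g_c)$. Writing $a$ and $b$ as mixtures of indicators of intervals $(-t,t)$, we obtain

$$A(c)-R(g_c)=\int_0^\infty\Delta_{k_0}\,d(-a),\qquad B(c)-R(g_c)=\int_0^\infty\Delta_{k_1}\,d(-b).\tag{A.5}$$

So (S) gives $B(c)\ge R(g_c)$.

Now assume (M). A convex function on $(0,\infty)$ that is not strictly decreasing is eventually nondecreasing. Since $k_0$ is integrable, it must therefore be strictly decreasing on $(0,\infty)$. This property survives convolution with any even unimodal density, because

$$\frac d{dx}\int_{x-t}^{x+t}k_0=k_0(x+t)-k_0(|x-t|)<0$$

for $x,t>0$ with $x\ne t$. Hence $a$ and $b$ are strictly decreasing on $(0,\infty)$.

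The functions $\Delta_{k_0}\le0$ and $\Delta_{k_1}\ge0$ are continuous. By (A.5), $A(c)<B(c)$ unless both vanish identically. Finally, $\Delta_k\equiv0$ means that $k=k^*$ almost everywhere. Then $\mu_2(k)(k^*)'(y)=-yk^*(y)$, so $k$ is normal. ∎

**Proof of Lemma 4.** Condition (S) is invariant under rescaling, so we may take $c=1$. Apply Lemma A.2(ii) with $q=k_1$ and $a=I(K_0)$. Define $\xi,\zeta,U$ as in the proof of Lemma 2. The first identity in (A.3) still holds. With $Y_0=K_0^{-1}(P(\xi))$, it gives

$$E(Y_0U)=\alpha I(K_0)=\alpha I(p)=E(\xi U).$$

By (8),

$$I(k_0*k_1)\ge E\{(Y_0+\zeta)U\}=E\{(\xi+\zeta)U\}=I(p*k_1).\tag{A.6}$$

The density $p$ is even and unimodal, so Lemma 3 applies with $p$ as initial kernel. Put $p_t=p*k_{1,t}$. By Lemma 3 and Lemma 1(ii), for $0<t<1$,

$$\frac d{dt}I(p_t)^2\ge2t\,\mu_2(k_1)R(p_t)I(p_t)\ge2t\,\mu_2(k_1)\frac{\kappa^2}{12}.\tag{A.7}$$

Since $p$ is bounded away from zero on $(-L,L)$, it is not proportional to $\sqrt{P(1-P)}$. Thus $R(p)I(p)>\kappa^2/12$. As $t\to0$, we have $R(p_t)I(p_t)\to R(p)I(p)$, so the last inequality in (A.7) is strict for small $t$. Integrating (A.7) over $(0,1)$ and using (A.6) proves (14). ∎
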